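# COUNTERFACTUAL TRACKING IN DECENTRALIZED UNLEARNING VIA TWO DISJOINT BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decentralized unlearning aims to reproduce the models that retraining would give after a client is removed. A recent theorem bounds the distance to these models when a second client, whose contribution should be kept, also disconnects. Its proof imports the essential step, the contraction of a gradient update, from the Mean Hessian Theorem, which in turn rests on cocoercivity. We prove the same bound directly from the definitions. One auxiliary function is positive on a ball and, by symmetry, negative on a translate of that ball. The two balls are therefore disjoint, and their disjointness is exactly the required contraction. The proof keeps the original constants, covers the full step-size range, and applies to objectives that are only once differentiable.

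## 1 INTRODUCTION

The benchmark for machine unlearning is a model trained without the data to be forgotten. In a decentralized network, this model cannot be recomputed once a retained client has left. Anonymous (2027) lets the neighbors of that client simulate it with *ghost replicas*. The main theorem of that work bounds the distance between the resulting trajectory and retraining by a discounted sum of reconstruction errors.

The difficulty of the theorem lies in one place. Strong convexity and smoothness immediately bound the difference of two gradient updates *along the line* joining their starting points. The theorem needs the same bound on the *whole* difference. This implication fails for general vector fields, as a rotation by a right angle shows, so a proof must use the fact that the update is itself a gradient. With second derivatives, one can use the symmetry of the Hessian, but the theorem does not assume them. Is there an equally direct symmetry that needs no Hessian?

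We use the fact that the two terms of $h(\mathbf x+\mathbf z)+h(\mathbf y-\mathbf z)$ can be exchanged. Our contributions are as follows.

- **Contraction from two disjoint balls.** We obtain the sharp contraction factor from the sign of one function. The inequality is classical; the contribution is the argument.
- **A self-contained tracking proof.** We derive Theorem 1 of Anonymous (2027) at full strength, without cocoercivity, Hessians, eigenvalues, or any cited result.

## 2 RELATED WORK

**Contraction in Decentralized Learning.** Anonymous (2027) shows that a retraining round is a contraction and then sums the perturbations. We keep this standard outer argument. The contraction there comes from the Mean Hessian Theorem of Larsson & Michelusi (2025). For once-differentiable objectives, that theorem is deduced from Theorem 2.1.12 of Nesterov (2004), a strongly convex form of the cocoercivity theorem of Baillon & Haddad (1977). Short Hessian arguments, as in Section 3 of Bauschke & Combettes (2010), require extra differentiability. Our proof uses none of these results.

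**First-Order Proofs of Gradient Regularity.** The closest works are Berger et al. (2020, Theorem 4.1) and Wachsmuth & Wachsmuth (2022, Lemma 2.1). The latter contains the statement of our Lemma 1 and applies it to the difference of the objective and a quadratic, as we do. Both proofs add four Taylor estimates at two auxiliary points and use the parallelogram identity. This is the simplest earlier route we know, and our auxiliary function is implicit in that sum. We make it explicit, so that its symmetry replaces the calculation.

**Arguments with Balls.** Quadratic bounds are read as balls in the geometric descent method of Bubeck et al. (2015). Comparing inner and outer supporting balls is also a classical way to control the normal of a boundary; see Lewicka & Peres (2018). We apply that idea to a centrally symmetric level set. We are not aware of an earlier proof of gradient contraction in this form.

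## 3 DECENTRALIZED UNLEARNING SETUP

### 3.1 Counterfactual Retraining

We use the model of Anonymous (2027). Each retained client $i\in\mathcal R$ has an objective $f_i:\mathbb R^d\to\mathbb R$. A network state is a matrix $\mathbf X$ with rows $\mathbf x_i$, and $\nabla\mathbf f(\mathbf X)$ has rows $\nabla f_i(\mathbf x_i)$. Matrices carry the Frobenius inner product. With step size $\eta$ and mixing matrix $\bar{\mathbf W}=[\bar w_{ij}]$, retraining follows

$$\widetilde{\mathbf X}_{t+1}=\bar{\mathbf W}S(\widetilde{\mathbf X}_t),\qquad S(\mathbf X)=\mathbf X-\eta\nabla\mathbf f(\mathbf X). \tag{1}$$

### 3.2 Unlearning with Ghost Replicas

The unlearning trajectory starts at $\bar{\mathbf X}_0=\widetilde{\mathbf X}_0$ and runs for $T$ rounds with gradient estimates $\widehat{\mathbf G}_t$. Through round $\tau_r$, all retained clients are present and $\bar{\mathbf X}_{t+1}=\bar{\mathbf W}(\bar{\mathbf X}_t-\eta\widehat{\mathbf G}_t)$.

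Client $r$ then leaves. Each neighbor copies its last state and updates this replica using estimated gradients and gossip. From then on, row $r$ of $\bar{\mathbf X}_t$ is the average replica. Row $r$ of $\widehat{\mathbf G}_t$ is the average applied gradient, with a skipped step counted as zero. The gradient and ghost reconstruction errors are

$$\mathbf B_t=\widehat{\mathbf G}_t-\nabla\mathbf f(\bar{\mathbf X}_t),\qquad \mathbf C_t=\bar{\mathbf X}_{t+1}-\bar{\mathbf W}(\bar{\mathbf X}_t-\eta\widehat{\mathbf G}_t). \tag{2}$$

These are the matrices in equation (15) of Anonymous (2027). In particular, $\mathbf C_t=\mathbf 0$ for $t\le\tau_r$.

## 4 THE TWO-BALL METHOD

The local update $S$ is the gradient of

$$h(\mathbf X)=\tfrac12\|\mathbf X\|_F^2-\eta\sum_{i\in\mathcal R}f_i(\mathbf x_i). \tag{3}$$

Take two states $\mathbf x,\mathbf y$, viewed as vectors, and put $\mathbf a=\mathbf x-\mathbf y$ and $\mathbf g=S(\mathbf x)-S(\mathbf y)$. The goal is $\|\mathbf g\|\le c\|\mathbf a\|$, where $c=1-\eta\mu$. We move the states in opposite directions and record the total change in $h$:

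$$H(\mathbf z)=h(\mathbf x+\mathbf z)+h(\mathbf y-\mathbf z)-h(\mathbf x)-h(\mathbf y). \tag{4}$$

**Slope.** The gradient of $H$ at the origin is $\mathbf g$. The linear term determines the sign of $H$ on two opposite balls of diameter $\|\mathbf g\|/c$. Thus $H$ is positive on a ball $U$ and negative on $-U$.

**Symmetry.** Exchanging the first two terms of (4) gives $H(-\mathbf z)=H(\mathbf z-\mathbf a)$. Hence $H$ is also negative on $U-\mathbf a$. A translation that moves a ball off itself is at least as long as its diameter, so $\|\mathbf a\|\ge\|\mathbf g\|/c$.

## 5 THEORETICAL ANALYSIS

We now state the tracking bound. Appendix A gives the complete proof.

**Perturbed Dynamics.** Rearranging (2) yields

$$\bar{\mathbf X}_{t+1}=\bar{\mathbf W}\big(S(\bar{\mathbf X}_t)-\eta\mathbf B_t\big)+\mathbf C_t. \tag{5}$$

**Assumptions.** The matrix $\bar{\mathbf W}$ is doubly stochastic: its entries are nonnegative, and its rows and columns sum to one. Each $f_i$ is differentiable, $\mu$-strongly convex, and $L$-smooth, with $0<\mu\le L$. That is, for all $\mathbf x,\mathbf y$,

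$$\langle\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2,\qquad \|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|. \tag{6}$$

The errors satisfy $\|\mathbf B_t\|_F\le\beta_t$ and $\|\mathbf C_t\|_F\le\gamma_t$, with $\gamma_t=0$ for $t\le\tau_r$. The original statement also assumes symmetric mixing over a connected graph, which this bound does not need.

**Counterfactual Tracking.** Below, empty sums are zero and $0^0=1$.

**Theorem 1** (Anonymous, 2027)**.** *Under these assumptions, let $0<\eta\le 2/(L+\mu)$ and $c=1-\eta\mu\in[0,1)$. Any trajectories (1) and (5) with $\bar{\mathbf X}_0=\widetilde{\mathbf X}_0$ satisfy, for $t=1,\dots,T$,*

$$\|\bar{\mathbf X}_t-\widetilde{\mathbf X}_t\|_F\le\eta\sum_{k=0}^{t-1}c^{\,t-1-k}\beta_k+\sum_{k=\tau_r+1}^{t-1}c^{\,t-1-k}\gamma_k. \tag{7}$$

The endpoint $\eta=2/(L+\mu)$ and the case $\mu=L$ are included. When $\beta_k\le\beta$ and $\gamma_k\le\gamma$, summing the geometric series also recovers the uniform bound of the source:

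$$\|\bar{\mathbf X}_t-\widetilde{\mathbf X}_t\|_F\le\frac\beta\mu(1-c^t)+\frac{\gamma}{\eta\mu}\big(1-c^{\max\{t-\tau_r-1,0\}}\big). \tag{8}$$

## 6 COMPARISON OF PROOFS

**The Essential Step.** For arbitrary errors in (5), the bound (7) implies the contraction of $S$, so this step cannot be avoided. To see this, take one client, $\bar{\mathbf W}=1$, and $\mathbf C_t=\mathbf 0$, and fix $\mathbf x,\mathbf y$. Adding a linear term to the objective arranges $\widetilde{\mathbf X}_1=\mathbf y$ without changing differences of $S$. With $\mathbf B_0=(\mathbf y-\mathbf x)/\eta$ and $\mathbf B_1=\mathbf 0$, we have $\bar{\mathbf X}_1=\mathbf x$. Taking $\beta_k=\|\mathbf B_k\|$ and $\gamma_k=0$, the bound at $t=2$ reads $\|S(\mathbf x)-S(\mathbf y)\|\le c\|\mathbf x-\mathbf y\|$.

Table 1: Steps from (6) to the contraction, with cited results unfolded.

| Route | Steps |
|---|---|
| Mean Hessian Theorem (source) | Taylor estimate; cocoercivity; its strongly convex form; construction of a matrix, in two cases; eigenvalue bound |
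| Cocoercivity | Taylor estimate; subtraction of a quadratic; gradient step on a tilted objective; addition of the swapped inequality; expansion of the squared update |
| Smoothing | Mollification; symmetry of the Hessian; spectral norm bound; integration; passage to the limit |
| Four Taylor estimates | Taylor estimate; choice of two auxiliary points; signed sum of four instances; parallelogram identity; choice of a free vector |
| **Two balls** | **Taylor estimate; sign of $H$ on a ball; exchange of two summands** |

**What Is Removed.** Compared with the first three routes, our proof dispenses with their intermediate theorems. The fourth route is already elementary, but it requires auxiliary points and a combination of inequalities chosen so that the unwanted terms cancel. Our proof has no points to choose, no cancellation to arrange, and no parameter to optimize. The ball is simply the set where the linear term exceeds the error bound, and its diameter gives the sharp constant.

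## 7 CONCLUSIONS

We proved the counterfactual tracking bound directly from strong convexity and smoothness. Its one substantial step amounts to the disjointness of a ball and its translate. The rest is averaging and a scalar recursion.

## APPENDIX

## A SUPPORTING THEORY

### A.1 Contraction from Disjoint Balls

**Lemma 1.** *Let $h$ be continuously differentiable on a Euclidean space, let $S=\nabla h$, and let $c\ge0$. Suppose that, for all $\mathbf x,\mathbf y$,*

$$|\langle S(\mathbf x)-S(\mathbf y),\mathbf x-\mathbf y\rangle|\le c\|\mathbf x-\mathbf y\|^2. \tag{9}$$

*Then $\|S(\mathbf x)-S(\mathbf y)\|\le c\|\mathbf x-\mathbf y\|$ for all $\mathbf x,\mathbf y$.*

*Proof.* Put $\mathbf a=\mathbf x-\mathbf y$ and $\mathbf g=S(\mathbf x)-S(\mathbf y)$, and define $H$ by (4). We may assume $\mathbf g\neq\mathbf 0$ and $c>0$, since the case $c=0$ follows by letting $c\downarrow0$.

For $s>0$, we have $\frac{d}{ds}H(s\mathbf z)=\langle S(\mathbf x+s\mathbf z),\mathbf z\rangle-\langle S(\mathbf y-s\mathbf z),\mathbf z\rangle$. By (9), each term is within $cs\|\mathbf z\|^2$ of its value at $s=0$. Integrating over $[0,1]$ gives

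$$|H(\mathbf z)-\langle\mathbf g,\mathbf z\rangle|\le c\|\mathbf z\|^2. \tag{10}$$

The set $U=\{\mathbf z: c\|\mathbf z\|^2<\langle\mathbf g,\mathbf z\rangle\}$ is the open ball with center $\mathbf g/(2c)$ and radius $\|\mathbf g\|/(2c)$. For $\mathbf z\in U$,

$$H(\mathbf z)>0>H(-\mathbf z)=H(\mathbf z-\mathbf a),$$

where the inequalities follow from (10) and the equality from (4). Hence the balls $U$ and $U-\mathbf a$ are disjoint. The distance $\|\mathbf a\|$ between their centers is therefore at least the sum $\|\mathbf g\|/c$ of their radii. □

### A.2 Proof of the Tracking Bound

*Proof of Theorem 1.* By (6) and Cauchy–Schwarz, summed over the rows,

$$(1-\eta L)\|\mathbf X-\mathbf Y\|_F^2\le\langle S(\mathbf X)-S(\mathbf Y),\mathbf X-\mathbf Y\rangle\le c\|\mathbf X-\mathbf Y\|_F^2.$$

The step-size condition says exactly that $1-\eta L\ge-c$. Since $S$ is continuous and is the gradient of (3), Lemma 1 shows that $S$ is $c$-Lipschitz.

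Mixing does not increase the norm: by convexity of the squared norm and double stochasticity, $\|\bar{\mathbf W}\mathbf Z\|_F^2\le\sum_{i,j}\bar w_{ij}\|\mathbf z_j\|^2=\|\mathbf Z\|_F^2$.

Set $e_t=\|\bar{\mathbf X}_t-\widetilde{\mathbf X}_t\|_F$. Subtracting (1) from (5) now gives

$$e_{t+1}\le c\,e_t+\eta\beta_t+\gamma_t.$$

Since $e_0=0$, induction yields $e_t\le\sum_{k=0}^{t-1}c^{\,t-1-k}(\eta\beta_k+\gamma_k)$. This is (7), because $\gamma_k=0$ for $k\le\tau_r$. □

## B LIMITATIONS AND SCOPE

**Extent of the Simplification.** The gain over Berger et al. (2020) and Wachsmuth & Wachsmuth (2022) is in structure. Their argument, reduced to the present setting, has comparable length and uses the same Taylor information. Indeed, the midpoint $\mathbf z$ of our two centers gives their optimal auxiliary points $\mathbf x+\mathbf z$ and $\mathbf y-\mathbf z$, namely $(\mathbf x+\mathbf y\pm\mathbf g/c)/2$. The two-ball proof explains this choice and removes the need to make it.

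**Scope of the Guarantee.** As in the source, Theorem 1 takes the error bounds $\beta_t$ and $\gamma_t$ as hypotheses. The separate estimates of $\gamma_t$ in terms of the gossip budget are not part of the theorem, and we neither use nor reprove them.
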